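\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\SER}{\mathrm{SER}}

\begin{document}
\title{Asymptotic Optimality of the GAMP Decoder for High-SNR Sparse Superposition Codes under a Worst-Case Lattice Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse superposition (SS) codes have a hard phase: a range of rates at which optimal decoding succeeds and generalized approximate message-passing (GAMP) does not. We show that efficient decoders cannot do appreciably better than GAMP in this phase, for Gaussian coding matrices and the Gaussian channel with $\snr=L^c$, where $L$ is the number of sections and $c$ is large. Decoders are polynomial-size circuits that take the coding matrix as an input. We assume the hardness of learning with errors with polynomial modulus, which follows from the worst-case quantum hardness of lattice problems. For every fixed section size, smooth power allocation and generic rate, the section error rate predicted by state evolution is a lower bound for all efficient decoders, as $L\to\infty$ and then $c\to\infty$. Successive GAMP runs attain it, with an outer code of arbitrarily small redundancy. For exponential allocations and every $c$, we locate the threshold of efficient decoding within $(\frac12+o(1))\ln L$ nats. For spatially coupled codes with polynomially large width $w<\snr$ and block size $b$, efficient decoding fails above $\frac12\ln(wb)$ while state evolution reaches $\frac12\ln w$, to leading order. The case of fixed $\snr$ is not covered.
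\end{abstract}

\section{Introduction}
Barron and Joseph proposed SS codes for the additive white Gaussian noise channel (AWGNC), and showed that an exponential power allocation makes them efficiently decodable up to capacity \cite{BJ10,JB14}. Message-passing decoders also reach capacity, with either power allocation \cite{RGV17} or spatial coupling \cite{BK17,RHV21}. With the GAMP algorithm \cite{Rangan11} the coupled construction extends to general memoryless channels \cite{BDM19,LXH24}. B{\i}y{\i}k, Barbier and Dia \cite{BBD17} stated the GAMP decoder for these codes and compared it with the optimal decoder. They found a \emph{hard phase} on each channel they studied: a local minimum of the potential stops GAMP, although the message could still be recovered by exhaustive search.

This comparison leaves a basic question. Is the hard phase a weakness of GAMP, or does it stop every efficient decoder? In the first case, power allocation and spatial coupling could be replaced by a better algorithm. In related estimation problems, message-passing is known to be optimal among first-order methods \cite{CMW20} and low-degree polynomials \cite{MW22,FJSW26}. Such evidence is least convincing at high $\snr$, since lattice reduction, which lies outside these classes, beats message-passing when the noise is exponentially small \cite{GZ18}.

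Reductions apply to all efficient algorithms. Those from planted clique \cite{BB20} rest on average-case conjectures. Lattice problems have been reduced to continuous learning with errors \cite{BRST21}, to learning periodic neurons \cite{SZB21}, to the symmetric perceptron \cite{VV25}, and to sparse regression with an ill-conditioned design or an unidentifiable signal \cite{GVV24}. These works are the closest to ours. They exhibit hard regions of parameters, but do not match an error curve given by state evolution (SE).

In this work we obtain such a match for the usual Gaussian SS ensembles at polynomially large $\snr$, assuming the hardness of learning with errors (LWE). For a smooth power allocation, GAMP decodes the sections in order of decreasing power until it meets the first local minimum of the potential. We prove that, as the $\snr$ exponent grows, no efficient decoder does better than guessing on the remaining sections. This holds even when the optimal decoder recovers almost all of them. We also prove that the coupling width limits every efficient decoder as it limits GAMP. To our knowledge, this is the first nontrivial SE prediction shown to be optimal among efficient algorithms under a worst-case assumption.

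The lower bound has three steps. First, we replace the coding matrix by an indistinguishable one under which many messages share a codeword. This is the lossy-mode method of \cite{PW08,GKPV10}, combined with Gaussian sampling on cosets as in \cite{GPV08,BLMR13}. Our main observation is that the information left by this matrix equals, to leading order, the information that GAMP extracts. Second, an entropy count in the manner of Wyner \cite{Wyner75} shows that individual sections are hidden wherever the rate exceeds this amount. Third, a perturbation of one column, in the spirit of search-to-decision reductions \cite{Regev09}, shows that hidden sections also hide all much weaker ones.

\section{Sparse superposition codes: Setting and results}
\subsection{Codes and decoders}
The message $\bx=[\bx_1,\dots,\bx_L]$ consists of $L$ independent sections, each uniform on the standard basis of $\mathbb{R}^B$. The $M\times LB$ coding matrix has independent entries, with $A_{\mu i}\sim\cN(0,V_{\mu l})$ if column $i$ belongs to section $l$, and $\sum_lV_{\mu l}\le1$. The receiver observes
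\[
\by=\bA\bx+\sigma\bxi,\qquad \bxi\sim\cN(0,\mathbf I_M),\qquad \sigma^{-2}=\snr=L^c .
\]
Logarithms are natural. The capacity is $C=\frac12\ln(1+\snr)$ and the rate is $R=L\ln B/M$. We let $L\to\infty$ with $c>0$ fixed and $R/C\to\rho\in(0,1)$, so that
\begin{equation}\label{eq:M}
\tfrac12 M\ln\snr=(1+o(1))\,L\ln B/\rho .
\end{equation}
A subscript $S$ restricts a vector or matrix to a set $S$ of sections. The \emph{section error rate} $\SER$ is the expected fraction of wrongly decoded sections.

An algorithm is \emph{efficient} if it is a family of randomized circuits of size polynomial in $L$. A decoder takes $(\bA,\by)$ as input, so any efficient preprocessing of $\bA$ is allowed. Real numbers are read to polynomially many bits. As is customary, we neglect the exponentially small errors made in sampling Gaussians to this precision.

To include outer codes, we may also give the decoder an \emph{$\epsilon$-digest}: an efficiently computable function $D(\bx)$ taking at most $e^{\epsilon L}$ values. Our digests are syndromes of binary linear codes. When $B$ is a power of two, fixing a random syndrome in advance defines an outer code with relative redundancy at most $\epsilon/\ln B$.

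Let $\mmse(s)$ be the minimum mean-square error of one section observed as $\sqrt s\,\bx_l+\cN(0,\mathbf I_B)$, and let $\mathrm{err}(s)$ be its minimum error probability. Both are continuous and decreasing, and decay exponentially in $s$. Moreover $\mathrm{err}(0)=1-1/B$, and the I-MMSE formula \cite{GSV05} gives
\begin{equation}\label{eq:immse}
\int_0^\infty\mmse(s)\,ds=2\ln B .
\end{equation}
We write $H_2$ for the binary entropy and $d_B(p)=\ln B-H_2(p)-p\ln(B-1)$. The function $d_B$ is convex, equals $\ln B$ at $p=0$, and vanishes only at $p=1-1/B$.

\subsection{The lattice assumption}
For integers $d,k\ge1$ put $q=d^{k+1}$ and $\alpha=d^{-k}$. Draw a secret $\mathbf s$ uniformly from $\mathbb{Z}_q^d$. An LWE sample is a pair $(\mathbf g,\ \langle\mathbf g,\mathbf s\rangle/q+e \bmod 1)$, with $\mathbf g$ uniform on $\mathbb{Z}_q^d$ and $e\sim\cN(0,\alpha^2)$.

\smallskip
\noindent\textbf{LWE assumption.} \emph{For each fixed $k$, circuits of size polynomial in $d$ have advantage $d^{-\omega(1)}$ in distinguishing polynomially many LWE samples from uniform elements of $\mathbb{Z}_q^d\times[0,1)$.}
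\smallskip

By \cite{Regev09,PRS17}, a distinguisher violating this assumption gives polynomial-size quantum circuits that approximate the length of the shortest vector of \emph{every} $d$-dimensional lattice within a polynomial factor, for infinitely many $d$.

\subsection{Results for power allocation}
Let $\varphi:[0,1]\to[0,1]$ be nondecreasing and continuously differentiable, with $\varphi(0)=0$. The allocation with profile $\varphi$ is
\begin{equation}\label{eq:P}
V_{\mu l}=P_l=\frac{\snr^{-\varphi(l/L)}}{\sum_{k=1}^L\snr^{-\varphi(k/L)}}\ \ge\ \frac{\snr^{-\varphi(l/L)}}{L}.
\end{equation}
The profile $\varphi(u)=au$ is the flat allocation for $a=0$, and essentially that of Barron and Joseph for $a=1$. The SE recursion \cite{BK17,RGV17} is
\begin{equation}\label{eq:SE}
E_0=1,\qquad E_{t+1}=T(E_t),\qquad T(E)=\sum_lP_l\,\mmse\Big(\frac{MP_l}{\sigma^2+E}\Big).
\end{equation}
It decreases to a limit $E_\infty$, and predicts the error rate $L^{-1}\sum_l\mathrm{err}(MP_l/(\sigma^2+E_\infty))$. Define
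\[
u_*=\inf\{u:\varphi'(u)<\rho\},\qquad p_*=(1-u_*)(1-1/B),
\]
with $u_*=1$ if the set is empty. We call $\rho$ \emph{generic} if $\varphi'>\rho$ on $[0,u_*)$. A non-generic $\rho$ is a jump of the monotone function $\rho\mapsto u_*$, so there are at most countably many.

\begin{theorem}\label{th:main}
Fix $B\ge2$, a profile $\varphi$ and a generic $\rho$.
\begin{itemize}
\item[(a)] For every $c$, the error rate predicted by SE tends to $p_*$.
\item[(b)] For every $c$ and $\epsilon>0$, an efficient decoder made of $O(\ln L)$ runs of GAMP and using an $\epsilon$-digest has $\limsup\SER\le p_*+\epsilon$.
\item[(c)] Assume LWE. For every $\eta>0$ there are $c_0,\epsilon_0>0$ such that, for $c\ge c_0$, every efficient decoder with an $\epsilon_0$-digest has $\liminf\SER\ge p_*-\eta$.
\item[(d)] If $\rho(1-u)<1-\varphi(u)$ for all $u<1$, then for every $c$ the maximum likelihood (ML) decoder has $\SER\to0$.
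\end{itemize}
\end{theorem}

For example, take $\varphi(u)=u-u^2/2$. The ML decoder succeeds at every $\rho<1$. For large $c$, the best efficient decoders recover a fraction $1-\rho$ of the sections and can only guess the rest. For exponential allocations the bound is explicit at every $c$.

\begin{theorem}\label{th:exp}
Assume LWE. Fix $B\ge2$, $c>0$ and $\varphi(u)=au$ with $0\le a<\rho$. Every efficient decoder with an $\epsilon$-digest satisfies
\[
\limsup d_B(\SER)\le\frac{c^{-1}\ln B+\rho\epsilon}{\rho-a}.
\]
In particular, $\SER$ is bounded away from zero if $\rho>a+1/c$ and $\epsilon$ is small enough.
\end{theorem}

For this allocation GAMP succeeds when $\rho<a$, and ML when $\rho<1$. Allowing outer codes of arbitrarily small redundancy, the threshold of efficient decoding thus lies between $aC$ and $aC+\frac12\ln L$, up to $o(\ln L)$.

\subsection{Results for spatial coupling}
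Split the sections into $\Gamma$ blocks of size $b$, and the rows into $\Gamma+w-1$ blocks of size $m$. As in \cite{RHV21}, set $V_{\mu l}=1/(wb)$ if $l$ is in block $j$ and $\mu$ is in block $k$ with $j\le k<j+w$. Set $V_{\mu l}=0$ otherwise. Take
\[
w=\snr^{\gamma+o(1)},\qquad b=\snr^{\beta+o(1)},\qquad 0<\gamma<1,\quad\beta>0,\quad c(\gamma+\beta)<1 .
\]
The last condition gives $w=o(\Gamma)$.

\begin{theorem}\label{th:sc}
For this ensemble, with $B\ge2$ at most polynomial in $L$, the following hold.
\begin{itemize}
\item[(a)] If $\rho<\gamma$ and $B$ is fixed, SE predicts a vanishing error rate.
\item[(b)] If $\rho<\gamma$ and $B\ge L^{K}$, for a constant $K=K(\rho,\gamma)$, an efficient decoder recovers $\bx$ with probability $1-o(1)$.
\item[(c)] Assume LWE. If $\rho>\gamma+\beta$, every efficient decoder has $\liminf\SER>0$.
\item[(d)] For every $\rho<1$, the ML decoder has $\SER\to0$.
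\end{itemize}
\end{theorem}

Here $\beta$ and $c$ may be arbitrarily small. No digest is used.

\section{The GAMP decoder}\label{sec:gamp}
On the AWGNC, GAMP coincides with ordinary approximate message-passing. The standard SE theorems concern fixed parameters, whereas our powers span a polynomial range. We therefore run GAMP on a moving window and restart it after each block of $M$ sections. Let us prove Theorem~\ref{th:main}(b).

If $u_*=0$, guessing suffices. Otherwise fix $v<u_*$ with $v>\max(0,u_*-\epsilon)$. We decode exactly the blocks that start before $vL$, and guess the other sections. The digest consists of the syndromes of these blocks, written in binary, under an expander code \cite{SS96}. For any positive redundancy, such a code efficiently corrects some fraction $\delta>0$ of errors. There are $O(\ln L)$ blocks. It is thus enough to show that, given the true values of all earlier sections, we can estimate a block with at most $\delta M$ wrong sections, except with probability $e^{-\Omega(M)}$.

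Suppose that sections $1,\dots,l_0$ are known, with $l_0\le vL$. Subtract them from $\by$ and divide by $(MP_{l_0+1})^{1/2}$. Keep the next $KM$ sections as the signal, where $K$ is a constant, and treat the later ones as noise. This gives
\[
\by'=\bG\bth+\mathbf n,\qquad \bth_k=\sqrt{p_k}\,\bx_{l_0+k},\qquad p_k=P_{l_0+k}/P_{l_0+1}.
\]
Here $\bG$ has i.i.d.\ $\cN(0,1/M)$ entries, and $\mathbf n$ is independent Gaussian noise of some variance $\sigma_n^2$. Starting from $\bth^0=0$ and $\mathbf r^0=\by'$, run
\begin{align*}
\bth^{t+1}&=g_{\rm in}(\bth^t+\bG^{\mathsf T}\mathbf r^t;\Sigma_t^2),&
\mathbf r^{t+1}&=\by'-\bG\bth^{t+1}+\frac{\Sigma_{t+1}^2-\sigma_n^2}{\Sigma_t^2}\,\mathbf r^t,\\
\Sigma_0^2&=\sigma_n^2+\frac1M\sum_{k\le KM} p_k,&
\Sigma_{t+1}^2&=\sigma_n^2+\frac1M\sum_{k\le KM}p_k\,\mmse(p_k/\Sigma_t^2),
\end{align*}
where $g_{\rm in}(\cdot;\Sigma^2)$ is the sectionwise posterior mean in Gaussian noise of variance $\Sigma^2$. We use the following case of the SE theorem for uniformly Lipschitz denoisers \cite{BMN20}. If $K,B,t$ are fixed, the empirical law of the bounded numbers $p_k$ converges, and $\sigma_n^2$ has a positive limit, then $\|\bth^t-\bth\|^2/M-(\Sigma_t^2-\sigma_n^2)\to0$ in probability. By symmetry, the law of $\|\bth^t-\bth\|$ does not depend on $\bx$.

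Consider a subsequence along which $l_0/L\to u\le v$, and put $\lambda=2\ln B\,\varphi'(u)/\rho$. Then $1<\lambda\le\lambda_1$ for a constant $\lambda_1$. By \eqref{eq:M} and \eqref{eq:P}, $p_k=e^{-\lambda k/M}+o(1)$ and $\sigma_n^2\to e^{-\lambda K}/\lambda$. For the second limit, note that $\varphi'>\rho$ up to some $v'>v$. The powers therefore decay geometrically up to $v'L$, while the later sections and the channel noise contribute $L^{-\Omega(1)}$.

Let $\vartheta=\max_{[0,v]}\rho/\varphi'<1$. In the limit $\Sigma_0^2=1/\lambda<1$, and \eqref{eq:immse} gives
\[
\Sigma_{t+1}^2=\sigma_n^2+\int_0^Ke^{-\lambda z}\,\mmse(e^{-\lambda z}/\Sigma_t^2)\,dz\le e^{-K}+\vartheta\,\Sigma_t^2 .
\]
We can thus fix $K$ and $t$, independently of $u$, so that $\Sigma_t^2\le\delta e^{-\lambda_1}/10$ in the limit. Set $f=\|\bth^t-\bth\|/\sqrt M$. Every sequence of blocks has a subsequence as above. Hence $f^2\le\delta e^{-\lambda_1}/5$ with probability $1-o(1)$, uniformly over the blocks.

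It remains to make the failure probability exponentially small. The event $\{\|\bG\|_{\rm op}\le2+\sqrt{KB},\ \|\mathbf n\|\le2\sqrt M\}$ has probability $1-e^{-\Omega(M)}$. On it, induction over the $t$ iterations shows that the iterates have norm $O(\sqrt M)$, and are $O(1)$-Lipschitz in the standard Gaussian vector $(\sqrt M\bG,\mathbf n/\sigma_n)$. So $f$ is $O(M^{-1/2})$-Lipschitz there. Extend it to the whole space with the same constant, and apply Gaussian concentration about the median. This gives $f^2\le\delta e^{-\lambda_1}/3$ with probability $1-e^{-\Omega(M)}$.

A wrong hard decision in a section $k\le M$ costs at least $p_k/2\ge e^{-\lambda_1}/3$ in squared error. There are thus at most $\delta M$ wrong decisions, which ends the proof.

\section{State evolution and the potential}
\subsection{State evolution}
We prove Theorem~\ref{th:main}(a) by comparing \eqref{eq:SE} with the integral \eqref{eq:immse}.

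Let $v<u_*$, and choose $\vartheta<1$ with $\varphi'\ge\rho/\vartheta$ on $[0,v]$. For $l+1\le vL$ we have $P_{l+1}\le e^{-h}P_l$, where $h=(2+o(1))\ln B/(\vartheta M)$. Since $\mmse$ decreases, for every $s>0$,
\[
P_l\,\mmse(sP_l)\le\frac{1}{s(1-e^{-h})}\int_{sP_{l+1}}^{sP_l}\mmse .
\]
Summing gives $T(E)\le(\vartheta+o(1))(\sigma^2+E)+LP_{\lfloor vL\rfloor}$. By \eqref{eq:P}, $\sigma^2\le LP_{\lfloor vL\rfloor}$, and so $\sigma^2+E_\infty=O(LP_{\lfloor vL\rfloor})$. If $l\le v'L$ with $v'<v$, the ratio $P_l/P_{\lfloor vL\rfloor}$ grows polynomially, while $L/M=O(\ln L)$. The predicted error of these sections therefore vanishes.

Now suppose $u_*<1$. Arbitrarily close to $u_*$ there is an interval $[u,v]$ on which $\varphi'\le\vartheta\rho$, with $0<\vartheta<1$. We claim that some $s=s(L)$ satisfies
\begin{equation}\label{eq:stall}
\sum_lsP_l\,\mmse(sP_l)\ge M,\qquad sP_{\lfloor vL\rfloor}\to0 .
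\end{equation}
If $\varphi(v)=\varphi(u)$, take $sP_{\lceil uL\rceil}=(\ln L)^{-1/2}$. The sum is then $\Omega(L/\sqrt{\ln L})$, which exceeds $M$. If $\varphi(v)>\varphi(u)$, take $sP_{\lceil uL\rceil}=\ln L$. In the interval $P_{l-1}\le e^hP_l$, now with $h=(2+o(1))\vartheta\ln B/M$. The opposite comparison with the integral bounds the sum below by $(2\ln B-o(1))/(e^h-1)=(1+o(1))M/\vartheta$. This proves the claim.

By \eqref{eq:stall}, $M/s\le T(M/s)\le1$. As $T$ is increasing, $E_t\ge M/s$ for all $t$. The predicted error of every section $l>vL$ thus tends to $1-1/B$, and (a) follows.

\subsection{Potential and optimal decoding}\label{sec:ml}
Once the first $uL$ sections are known, the remaining capacity minus the remaining entropy is, in units of $MC$ and to leading order,
\[
F(u)=1-\varphi(u)-\rho(1-u).
\]
This function plays the role of the potential of \cite{BBD17}, with the fully decoded state at level zero. SE moves down $F$ and stops at $u_*$, where $F$ first begins to increase. The hypothesis of Theorem~\ref{th:main}(d) says that $F>0$ on $[0,1)$. The code is in its hard phase when this holds and $u_*<1$.

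Let us prove (d). If $[\bA(\bx-\bx')]_\mu$ has variance $W_\mu$, the averaged Bhattacharyya bound gives
\begin{equation}\label{eq:bhat}
\Pr(\bx'\text{ is at least as likely as }\bx)\le\prod_\mu(1+W_\mu\,\snr/4)^{-1/2}.
\end{equation}
Fix $p\in(0,1)$ and $0<\eta<p/2$. Consider a competitor $\bx'$ with at least $pL$ wrong sections, and let $l=uL$ be its $\lceil\eta L\rceil$-th wrong section. Then $u\le1-p/2$ for large $L$, and $W_\mu\ge2\eta LP_l\ge2\eta\,\snr^{-\varphi(u)}$. For a given $l$ there are at most $B^{L-l}e^{L(H_2(\eta)+\eta\ln B+o(1))}$ such competitors. By \eqref{eq:M} and \eqref{eq:bhat}, their total contribution is at most
\[
\exp\big\{L\big[H_2(\eta)+\eta\ln B-F(u)\ln B/\rho+o(1)\big]\big\}.
\]
The minimum of $F$ on $[0,1-p/2]$ is positive, so this is exponentially small for small $\eta$. Summing over $l$ gives $\limsup\SER\le p$ for every $p$.

\section{Hardness of the hard phase}
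\subsection{Lossy matrices that look Gaussian}
The first lemma applies to both ensembles. It requires only that $M$, $B$, $\snr$ and the inverses of the nonzero $V_{\mu l}$ be polynomially bounded in $L$.

\begin{lemma}\label{lem:lossy}
Assume LWE. Let a set $S$ of sections be split into at most $L^{1-\delta}$ groups, with $\delta>0$ fixed. Suppose that for each row $\mu$ the set $\{l\in S:V_{\mu l}>0\}$ is a nonempty union of groups. Let $V_\mu^{\rm tot}$ and $V_\mu^{\min}$ be the sum and the minimum of $V_{\mu l}$ over this set.

Then there is a random variable $\cK$, independent of $(\bx,\bxi)$, that determines matrices $\widetilde\bA$ and $\widehat\bA$ with the following properties, where $\widehat\by=\widehat\bA\bx+\sigma\bxi$ and $\widehat\bz=\widehat\bA_S\bx_S$.
\begin{itemize}
\item[(i)] Every efficient test has advantage $o(1)$ in distinguishing $(\bA,\bx,\by)$ from $(\widetilde\bA,\bx,\widehat\by)$.
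\item[(ii)] $H(\widehat\bz\,|\,\cK)\le\frac12\sum_\mu\ln(V_\mu^{\rm tot}/V_\mu^{\min})+O(M\ln\ln L)+o(L)$.
\item[(iii)] If two fixed messages $\bx,\bx'$ differ in a section $l\in S$, then
\[
\Pr(\widehat\bA_S\bx_S=\widehat\bA_S\bx'_S)\le\prod_{\mu:\,V_{\mu l}>0}\frac{(V_\mu^{\min}/V_{\mu l})^{1/2}}{\ln L}.
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Put $\tau_\mu=(V_\mu^{\min})^{1/2}/\ln L$, and let $\phi_V$ be the density of $\cN(0,V)$. For $\tau\le\sqrt V/\ln L$, Poisson summation gives, uniformly in $t$,
\begin{equation}\label{eq:poisson}
\tau\!\!\sum_{z\in\tau(t+\mathbb{Z})}\!\!\phi_V(z)=1+O(e^{-\ln^2L}),\qquad
\tau\!\!\sum_{z\in\tau(t+\mathbb{Z})}\!\!z^2\phi_V(z)=(1+o(1))V .
\end{equation}
Given residues $t_{\mu i}\in[0,1)$, build a matrix as follows. If column $i$ lies in a section $l\in S$ and $V_{\mu l}>0$, draw entry $(\mu,i)$ from $\tau_\mu(t_{\mu i}+\mathbb{Z})$, with probabilities proportional to $\phi_{V_{\mu l}}$. Draw the other entries as in $\bA$. All draws are independent, and can be made efficiently \cite{GPV08}. If the residues are independent and uniform, \eqref{eq:poisson} shows that each entry has the correct density up to a factor $1+O(e^{-\ln^2L})$. The matrix is then within $o(1)$ of $\bA$ in total variation.

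Take LWE in dimension $d=\lceil L^{\delta/2}\rceil$, with $k$ so large that $\alpha\le\sigma/(ML)$. Draw a uniform vector $\mathbf g_\mu$ for each row, a secret $\mathbf s_i$ for each column, and errors $e_{\mu i}\sim\cN(0,\alpha^2)$. Let $\widetilde\bA$ be the matrix built from
\[
t_{\mu i}=\langle\mathbf g_\mu,\mathbf s_i\rangle/q+e_{\mu i}\bmod1 .
\]
Set $\widehat A_{\mu i}=\widetilde A_{\mu i}-\tau_\mu e_{\mu i}$ for the entries built from residues, and $\widehat A_{\mu i}=\widetilde A_{\mu i}$ for the others. Let $\cK$ collect all these variables.

(i) The residues of one column are $M$ LWE samples. Replace the columns by uniform ones, one at a time. A distinguisher holding the $\mathbf g_\mu$ can generate all other columns itself, so each replacement changes the acceptance probability of an efficient test by $L^{-\omega(1)}$. Hence $(\bA,\bx,\by)$ is indistinguishable from $(\widetilde\bA,\bx,\widetilde\bA\bx+\sigma\bxi)$. Shifting $\cN(0,\sigma^2\mathbf I)$ by a vector $\mathbf v$ moves it by at most $\|\mathbf v\|/(2\sigma)$ in total variation. Replacing $\widetilde\bA\bx$ by $\widehat\bA\bx$ therefore costs at most $\alpha\sqrt{ML}/\sigma=o(1)$.

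(ii) For each group, add modulo $q$ the secrets of the columns that $\bx$ selects in that group. These sums have total entropy at most $L^{1-\delta}d\ln q=o(L)$. Together with $\cK$ they determine the fractional part of every $\widehat z_\mu/\tau_\mu$, because the support of row $\mu$ in $S$ is a union of groups. It remains to bound the entropy of the integers $Q_\mu=\lfloor\widehat z_\mu/\tau_\mu\rfloor$.

Given $\mathbf g_\mu$, the entries of row $\mu$ of $\widetilde\bA$ are independent and symmetric. By \eqref{eq:poisson} their second moments are at most $2V_{\mu l}$. Thus $\E\widehat z_\mu^2\le4V_\mu^{\rm tot}+2\tau_\mu^2$, and $\E Q_\mu^2=O(V_\mu^{\rm tot}/\tau_\mu^2)$. An integer variable satisfies $H(Q)\le\frac12\ln(2\pi e(\E Q^2+\frac1{12}))$. Summing over $\mu$ proves (ii).

(iii) Condition on all $\mathbf g_\mu,\mathbf s_i,e_{\mu i}$, and on all columns except the one that $\bx$ selects in section $l$. A collision prescribes every entry of this column. These entries are independent. By \eqref{eq:poisson}, those with $V_{\mu l}>0$ have no atom larger than $\tau_\mu/\sqrt{V_{\mu l}}$.
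\end{IEEEproof}

We call $(\widetilde\bA,\bx,\widehat\by)$ the \emph{lossy model}. A test knows $\bx$, so it can compute a digest, run a decoder and check a random section. By (i), an efficient decoder has the same error rate on any given set of sections in the true and lossy models, up to $o(1)$.

\subsection{Sections where the potential increases}
We return to the allocation \eqref{eq:P}, with $B$ fixed and an $\epsilon$-digest $D$. A \emph{window} is an interval $[u,v]$, $u<v$, on which $a_-\le\varphi'\le a_+$, with $0\le a_-\le a_+<\rho$. Apply Lemma~\ref{lem:lossy} to $S=\{l:uL<l\le vL\}$, taken as a single group. For $l\in S$ define
\[
I_l=I(\bx_l\,;\,\widehat\by,D,\cK,\bx_{S^c}).
\]

\begin{lemma}\label{lem:window}
We have $|S|^{-1}\sum_{l\in S}I_l\le\Delta+o(1)$, where
\[
\Delta=\frac1{\rho-a_-}\Big[(a_+-a_-)\ln B+\frac{c^{-1}\ln B+\rho\epsilon}{v-u}\Big].
\]
\end{lemma}

\begin{IEEEproof}
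In the window $V_\mu^{\rm tot}/V_\mu^{\min}\le L\,\snr^{a_+(v-u)}$. Lemma~\ref{lem:lossy}(ii) and \eqref{eq:M} give
\begin{equation}\label{eq:up}
H(\widehat\bz\,|\,\cK)\le\frac{L\ln B}{\rho}\Big(a_+(v-u)+\frac1c\Big)+o(L).
\end{equation}
We show that a subset of the sections already accounts for most of this entropy.

Let $h=a_-\ln(\snr)/L$ and $f=Mh/(2\ln B)$, so that $f\to a_-/\rho<1$. For $\omega\in[0,1)$ define
\[
U=\{l\in S:\lfloor fl+\omega\rfloor=\lfloor f(l-1)+\omega\rfloor\}.
\]
Among any $n$ consecutive sections of $S$, between $fn-1$ and $fn+1$ lie outside $U$. If $\omega$ is uniform, each section lies in $U$ with probability $1-f$.

Fix $\omega$, and let $l_1$ be the last section of $S$. At most $B^{f(l_1-l)+2}$ vectors $\bx'_S$ agree with $\bx_S$ on $U$ and first differ from it at $l$. By Lemma~\ref{lem:lossy}(iii), each of them gives the same $\widehat\bz$ with probability at most
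\[
(P_{l_1}/P_l)^{M/2}(\ln L)^{-M}\le B^{-f(l_1-l)}(\ln L)^{-M}.
\]
So $(\widehat\bz,\bx_U,\cK)$ determines $\bx_S$, except with probability at most $LB^2(\ln L)^{-M}=o(1)$. By Fano's inequality,
\begin{equation}\label{eq:low}
H(\widehat\bz\,|\,\bx_U,\cK)\ge|S\setminus U|\ln B-o(L)=\frac{L\ln B}{\rho}\,a_-(v-u)-o(L).
\end{equation}
The difference of \eqref{eq:up} and \eqref{eq:low} bounds $I(\bx_U;\widehat\bz\,|\,\cK)$. Given $(\cK,\bx_{S^c})$, the vector $\widehat\by$ is a noisy function of $\widehat\bz$. The digest adds at most $\epsilon L$ to the information. Since the sections are independent,
\[
\sum_{l\in U}I_l\le I(\bx_U;\widehat\by,D,\cK,\bx_{S^c})\le\frac{L\ln B}{\rho}\Big((a_+-a_-)(v-u)+\frac1c\Big)+\epsilon L+o(L),
\]
uniformly in $\omega$. Average over $\omega$ and divide by $(1-f)|S|$.
\end{IEEEproof}

Theorem~\ref{th:exp} follows at once. Take the window $[0,1]$ with $a_\pm=a$. In the lossy model, Fano's inequality and the convexity of $d_B$ give $d_B(\SER)\le\Delta+o(1)$ for every decoder. For efficient decoders, Lemma~\ref{lem:lossy}(i) carries this to the true model.

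We also record the consequence of Pinsker's inequality. In the lossy model, section $l$ is guessed correctly with probability at most $1/B+\sqrt{I_l/2}$. Hence, in the true model and for any $S'\subseteq S$, an efficient decoder has
\begin{equation}\label{eq:pinsker}
\E\,\#\{\text{correct sections in }S'\}\le|S'|/B+|S|\sqrt{\Delta/2}+o(L).
\end{equation}

\subsection{Sections behind a window}
After a window the potential may decrease again, and Lemma~\ref{lem:window} says nothing about the sections there. We now show that a decoder for them would reveal a section of the window.

\begin{lemma}\label{lem:behind}
Assume LWE. Let $[u,v]$ be a window, and let $v'\in(v,1)$ satisfy $c(\varphi(v')-\varphi(v))\ge3$. For an efficient decoder, let $\pi$ be the expected fraction of correct sections in $J=\{k:k>v'L\}$. Then
\[
\pi\le\frac1B+\sqrt{\frac{\epsilon}{2(1-v')}}+B\sqrt{2\Delta}+o(1).
\]
\end{lemma}

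\begin{IEEEproof}
By Lemma~\ref{lem:window}, some $l\in S$ has $I_l\le\Delta+o(1)$. Put $\nu=P_lL^{-3/2}$. Consider the following procedure, whose input is $(\bA,\by,D,\bx_{S^c})$. It picks a uniform column $i$ of section $l$ and adds $\bze\sim\cN(0,\nu\mathbf I_M)$ to it, obtaining $\bA'$. It runs the decoder on $(\bA',\by,D)$. It then picks a uniform section of $J$, and accepts if the decoder is correct there. Let $\pi_0$ and $\pi_1$ be its acceptance probabilities given $x_i=0$ and $x_i=1$. Under either condition $\bx$ is still uniform.

We have $\by=\bA'\bx+\sigma\bxi-x_i\bze$. The law of $(\bA',\bze)$ is within total variation $\E\|\bze\|/(2\sqrt{P_l})\le L^{-1/4}$ of the law of the independent pair $(\bA,\bze)$. If $x_i=0$, the decoder therefore faces the original problem, and $\pi_0=\pi+o(1)$.

If $x_i=1$, it faces, up to $o(1)$ in total variation, the same code with noise variance $\sigma^2+\nu$. Every $k\in J$ has $P_k\le P_lL^{-3}$. In this noisier problem, the matrix and the received word carry at most $M\sum_{k\in J}P_k/(2\nu)\le\sqrt L$ nats about $\bx_J$. The digest adds at most $\epsilon L$. Independence of the sections and Pinsker's inequality give
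\[
\pi_1\le\frac1B+\sqrt{\frac{\epsilon}{2(1-v')}}+o(1).
\]

Finally, run the procedure in the lossy model. There the joint law of $\bx_l$ and the input is within $\sqrt{I_l/2}$ of the product of its marginals. Hence
\[
\big|\Pr(\text{accept},\,x_i=1)-\Pr(\text{accept})/B\big|\le\sqrt{\Delta/2}+o(1).
\]
Both events are efficiently testable from the matrix, the message and the received word. By Lemma~\ref{lem:lossy}(i), the inequality also holds in the true model, where its left side is $B^{-1}(1-B^{-1})|\pi_1-\pi_0|$. Thus $\pi_0\le\pi_1+B\sqrt{2\Delta}+o(1)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}(c)}
We may assume $u_*<1$. The set $O=\{u\in(0,1):\varphi'(u)<\rho\}$ is open and has infimum $u_*$. Fix $\eta>0$. Choose finitely many disjoint closed intervals in $O$ that cover it up to measure $\eta$, with the first one ending before $u_*+\eta$. On their union, $\rho-\varphi'$ is bounded below by a positive constant.

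By uniform continuity of $\varphi'$, we can cut these intervals into finitely many windows for which the first term of $\Delta$ is at most $\eta^2/(4B^2)$. For all large $c$ and small $\epsilon$, every one of these windows then has $\Delta\le\eta^2/(2B^2)$.

Let $[u,v]$ be the first window. Put $v_0=\max\{t:\varphi(t)=\varphi(v)\}$ and $v'=v_0+\eta$. Since $\varphi'=0$ on $(v,v_0)$, this interval lies in $O$. If $v'<1$, then $\varphi(v')>\varphi(v)$. For large $c$ and small $\epsilon$, Lemma~\ref{lem:behind} then bounds the fraction of correct sections beyond $v'L$ by $1/B+2\eta+o(1)$. By \eqref{eq:pinsker}, on the sections up to $v_0L$ that lie in windows, the decoder beats guessing by at most $\eta L+o(L)$ sections in total.

The remaining sections beyond $u_*L$ correspond to $[u_*,u]$, to the uncovered part of $O$, or to $(v_0,v']$. They number at most $3\eta L+o(L)$. The overall fraction of correct sections is therefore at most
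\[
u_*+(1-u_*)/B+6\eta+o(1).
\]
This gives $\liminf\SER\ge p_*-6\eta$. Replacing $\eta$ by $\eta/6$ ends the proof.

\section{Spatial coupling}
We prove the four parts of Theorem~\ref{th:sc} in order. By \eqref{eq:M}, $m/b=(2+o(1))\ln B/(\rho\ln\snr)$.

\subsection{State evolution}
The argument uses \eqref{eq:immse} much as in \cite{DJM13}. The coupled SE \cite{BK17,RHV21} converges to a solution of
\[
e_j=\mmse(s_j),\qquad s_j=\frac mb\sum_{k=j}^{j+w-1}\frac1{N_k},\qquad N_k=w\sigma^2+\sum_{k-w<j\le k}e_j ,
\]
where $e_j=0$ outside $1\le j\le\Gamma$. We show that $e_j\le1/w$ for all $j$, which implies (a).

Suppose not, and let $j_0$ be the first index with $e_{j_0}>1/w$. Put $j_1=j_0+w-1$. Since $w\sigma^2\le1$, for $j_0\le k\le j_1$ we have
\[
N_k\le\bar N_k:=2+\sum_{j=j_0}^ke_j .
\]
Set $\bar s_j=(m/b)\sum_{k=j}^{j_1}1/\bar N_k$. Then $e_j\le\mmse(\bar s_j)$ for $j_0\le j\le j_1$, and \eqref{eq:immse} gives
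\[
\frac mb\sum_{j=j_0}^{j_1}\frac{e_j}{\bar N_j}=\sum_{j=j_0}^{j_1}e_j(\bar s_j-\bar s_{j+1})\le2\ln B .
\]
As $e_j\le1$, we have $e_j/\bar N_j\ge\ln[(\bar N_j+1)/(\bar N_{j-1}+1)]$. These logarithms telescope, so $\bar N_{j_1}\le3B^{2b/m}=\snr^{\rho+o(1)}$. Therefore $s_{j_0}\ge(m/b)\,w/\bar N_{j_1}\ge\snr^{\gamma-\rho-o(1)}$. This grows polynomially, so $e_{j_0}<1/w$ for large $L$, a contradiction.

\subsection{A successive decoder}
Following the successive approach of \cite{JB14}, decode the sections one at a time by maximum likelihood, treating the later ones as Gaussian noise. Suppose that the earlier sections are known, and consider a section of block $j$. A row of block $j+i-1$, with $1\le i\le w$, has signal variance $1/(wb)$ and noise variance at most $(i+1)/w$. The section is thus a random Gaussian code of size $B$, used on parallel channels with total mutual information
\[
I\ge\frac m2\sum_{i=1}^w\ln\Big(1+\frac1{b(i+1)}\Big)=\Big(\frac\gamma\rho+o(1)\Big)\ln B .
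\]
Let $\imath$ be the information density, and let $r_\mu$ be the correlation of input and output in row $\mu$, so that $I=-\frac12\sum_\mu\ln(1-r_\mu^2)$. For $0<\lambda<1$, a Gaussian integral gives
\[
\E e^{-\lambda\imath}=e^{-\lambda I}\prod_\mu(1-\lambda^2r_\mu^2)^{-1/2}\le e^{-\lambda(1-\lambda)I}.
\]
By the random coding union bound, the error probability is at most $\E\min(1,Be^{-\imath})\le B^\lambda e^{-\lambda(1-\lambda)I}$. Choose $\lambda$ with $(1-\lambda)\gamma>\rho$. The bound is then at most $B^{-\kappa}$ for some $\kappa=\kappa(\rho,\gamma)>0$. A union bound over the $L$ sections proves (b), with $K=2/\kappa$.

\subsection{Hardness}
Apply Lemma~\ref{lem:lossy} to all sections, with the $\Gamma=L^{1-c\beta+o(1)}$ blocks as groups. Every row has $V_\mu^{\rm tot}/V_\mu^{\min}\le wb$, so
\[
I(\bx;\widehat\by,\cK)\le H(\widehat\bz\,|\,\cK)\le\Big(\frac{\gamma+\beta}{\rho}+o(1)\Big)L\ln B .
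\]
By Fano's inequality, every decoder in the lossy model has $d_B(\SER)\le((\gamma+\beta)/\rho+o(1))\ln B$. If $\rho>\gamma+\beta$, this keeps $\SER$ away from zero. Lemma~\ref{lem:lossy}(i) then proves (c).

\subsection{Optimal decoding}
Fix $p\in(0,1)$ and a small $\eta>0$, and consider a competitor with at least $pL$ wrong sections. Call a block \emph{heavy} if at least $\eta b$ of its sections are wrong. The fraction $f$ of heavy blocks is at least $p-\eta$. At most $2^\Gamma B^{fL}e^{L(H_2(\eta)+\eta\ln B)}$ competitors have a given $f$.

Each heavy block meets $w$ row blocks, and there are at most $2\Gamma$ row blocks. By double counting, at least $(f-2\eta)\Gamma$ row blocks meet $\eta w$ or more heavy blocks. Their rows have $W_\mu\ge2\eta^2$ in \eqref{eq:bhat}. These competitors thus contribute at most
\[
\exp\Big\{L\ln B\Big[f+\eta+\frac{H_2(\eta)}{\ln B}-\frac{f-2\eta}{\rho}+o(1)\Big]\Big\}.
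\]
For $\rho<1$ and small $\eta$, this is exponentially small, uniformly in $f\ge p-\eta$. Summing over $f$ proves (d).

\section{Scope of the results}
The lower bounds use only that the noise level is at least inverse polynomial. They therefore hold, for the same matrix ensembles, when the codeword passes through a quantizer with polynomially many thresholds and then through any efficiently samplable memoryless channel. Indeed, a small enough inverse polynomial Gaussian noise changes no quantizer output with probability $1-o(1)$, so such a channel can be simulated from the AWGNC.

Two restrictions remain. First, the bounds take effect at rates of order $\ln L$, because the integers $Q_\mu$ of Lemma~\ref{lem:lossy} carry that much entropy. They say nothing about a fixed $\snr$, or about the binary input channels of \cite{BBD17}. Second, they do not cover decoders that use advice computed from $\bA$ in unbounded time.

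\end{document}
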